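# Online Decision Making with Nonconvex Constraints and Competitive Recourse

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the online decision making problem (ODMP) when the input is adversarial and earlier decisions may be revised. Local feasible sets arrive over $T$ time steps and are coupled through $m$ goal constraints. After every step, the accumulated reward and impact must lie in a prescribed attainable target set. For example, the decisions may have to be optimal for the problem seen so far. Let $\mathrm{Rec}^*$ be the least number of revisions with which a clairvoyant decision maker can meet all targets.

For integer rewards and impacts bounded by $\Delta$, we give a randomized online algorithm that meets every target exactly. Against an oblivious adversary, it makes $O(m\log(T\Delta)\log^2T)\,(\mathrm{Rec}^*+T)$ revisions in expectation. No convexity, strict feasibility or stochastic assumption is needed. For real data bounded by a constant, the targets are met within $1/T$ with a factor of $O(m\log^3T)$. For $3\le m\le T^{1/4}$, a factor of $\Omega(m\log T)$ is necessary even with a fixed convex goal set. The guarantees concern revisions rather than computation: for fixed $m$ and explicitly listed, polynomially bounded integer data, the algorithm runs in quasi-polynomial time.

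## 1 Introduction

In this paper, we consider the ODMP of Chen, Günlük, Lodi and Wang [12], whose special cases include online linear programming and online resource allocation. The offline problem defined by its first $t$ time steps is

$$
z_t^*=\max\Big\{\sum_{s=1}^t r^s:\ (r^s,x^s,y^s)\in\Omega^s\ \ (s=1,\dots,t),\quad \sum_{s=1}^t y^s\in t\Psi\Big\}.\tag{1}
$$

Here $r^s\in\mathbb R$ is a reward, $y^s\in\mathbb R^m$ is an impact on the goal constraints, and $x^s$ collects auxiliary variables. The local sets $\Omega^s$ are nonempty, compact and possibly nonconvex, and $\Psi$ is the closed goal set. We assume $T\ge2$ and $m\le T$.

With irrevocable decisions, a convex goal set and a strict feasibility assumption, Chen et al. obtain $\tilde O(\sqrt{mT})$ regret and goal violation in uniformly random order. They also show that a single change in the arrival pattern can force linear regret [12, Example 2]. To remain accurate on arbitrary inputs, the decision maker must therefore revise some decisions. We ask how many more revisions are needed because the future is unknown.

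At time step $t$, after seeing $\Omega^t$, the decision maker holds a decision $(r^{s,t},x^{s,t},y^{s,t})\in\Omega^s$ for every $s\le t$. We use three metrics:

(i) $\textbf{Reward}_t=\sum_{s\le t}r^{s,t}$.

(ii) $\textbf{GoalVio}_t=\mathrm{dist}_2\big(\sum_{s\le t}y^{s,t},\,t\Psi\big)$.

(iii) **Recourse**, the number of pairs $s<t$ such that the decision held for $\Omega^s$ changes at time $t$.

The required accuracy is given by *target sets* $G_t\subseteq\mathbb R^{m+1}$. The set $G_t$ is revealed at time $t$, and the total $\sum_{s\le t}(r^{s,t},y^{s,t})$ must belong to it. The main example is

$$
G_t=\{(R,Y):\ R\ge z_t^*-\alpha_t,\ \ \mathrm{dist}_2(Y,t\Psi)\le\gamma_t\}\tag{2}
$$

for tolerances $\alpha_t,\gamma_t\ge0$. We assume that each target is attained by some choice of decisions. We write $\mathrm{Rec}^*$ for the minimum Recourse needed to meet all targets when the whole input is known in advance. As a function of the tolerances in (2), $\mathrm{Rec}^*$ is the exact trade-off between regret, violation and recourse for the given input.

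### 1.1 Practical Motivation: Repairing a Plan

Suppose that jobs are assigned to workers as orders are booked, and that the published plan should always be profitable and fair. An assignment can be changed before it is carried out, but each change disrupts someone. The planner wants to keep the plan good with few changes. No small absolute bound on their number is possible.

**Example 1.** Let $m=1$, $\Psi=(-\infty,0]$ and $n=\lfloor T/2\rfloor$. The first step forces $y=-n$. Each of the next $n$ steps offers $(r,y)\in\{(0,0),(1,1)\}$. The remaining steps force $y=n$ and $y=-n$ alternately. The optimum alternates between rejecting and accepting all $n$ items, so $\mathrm{Rec}^*=\Omega(T^2)$ for zero tolerances.

The natural aim is thus to make few revisions on every input for which few are needed.

### 1.2 Main Contributions

Our contributions are the following. The input is always fixed independently of the algorithm's random choices.

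- For integer rewards and impacts bounded by $\Delta$, we meet all targets exactly with expected Recourse $O(m\log(T\Delta)\log^2T)(\mathrm{Rec}^*+T)$. For bounded real data, an additive error $\epsilon$ costs only a logarithm of $1/\epsilon$ (Corollary 5). The underlying result, Theorem 4, also allows weighted revisions, departures and soft penalties.

- The main tool is a structural result, Theorem 3. There are exponentially many ways to choose the local decisions. Nevertheless, every sequence of choices can be replaced by one with exactly the same totals that stays in a much smaller family and moves only logarithmically more, up to additive terms. The family can be built online.

- For $3\le m\le T^{1/4}$, we show that $\Omega(mT\log T)$ revisions can be necessary on bounded inputs with $\mathrm{Rec}^*=0$. This holds under the assumptions of [12], even if the online algorithm is allowed regret and violation $\sqrt{mT}$ (Theorem 8). In this range, our factor for real data with $\epsilon=1/T$ is optimal up to $O(\log^2T)$.

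- We obtain a deterministic algorithm for chasing convex bodies in $[0,1]^n$ under the $\ell_1$ norm, when the bodies are described through $m$ fixed bounded linear forms. With error $\epsilon$, its movement is $O(m\log^3(nT/\epsilon))(\mathrm{OPT}+n)$ (Corollary 6).

### 1.3 Related Work

Irrevocable allocation has mostly been analyzed under random order or related stochastic models [1, 12], or with samples of future arrivals [15, 17]. We use neither, and we allow revisions instead. Our results do not improve the guarantees for irrevocable decisions.

Recourse has been studied for particular problems, including matching [4, 6], knapsack [16], scheduling [22], fair division [20] and vector balancing [18]. For general integer programs, absolute bounds come from sensitivity and proximity estimates. These are of order $(m\Delta)^{O(m)}$ [14], whereas our relative bound is linear in $m\log\Delta$.

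The closest work is that of Bhattacharya, Buchbinder, Levin and Saranurak [7], who also compare recourse with that of a clairvoyant. They maintain fractional solutions of packing and covering constraints in $n$ variables, with competitive ratio $O(\varepsilon^{-1}\log(n/\varepsilon))$ and packing constraints relaxed by a factor $1+\varepsilon$. Their algorithm is efficient and permits any number of constraints. When right-hand sides have order $T$, as in (1), an additive error $E$ requires $\varepsilon\approx E/T$, and their ratio becomes $\tilde O(T/E)$. For a fixed number of goal constraints our ratio is polylogarithmic, even with discrete decisions and mixed signs. For polynomially bounded integer data it needs no error at all.

Two general theories also apply. Convex body chasing in dimension $n$ has competitive ratio $O(n)$ [3, 23], and a polynomial dependence on $n$ is unavoidable for unrestricted bodies [11]. For metrical task systems [9], the best general ratio is the squared logarithm of the number of states [10, 13]. In the ODMP, both the dimension and this logarithm grow linearly with $T$. We know of no earlier general bound that replaces them by the number of coupling constraints.

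Our proof borrows from several places. Lemma 2 uses the one-inclusion prediction rule of Haussler, Littlestone and Warmuth [19], applied to a partial concept class in the sense of [2]. Approximating paths in a metric space by paths in a tree is the multi-embedding idea of Bartal and Mendel [5]. The update on the tree is a variant of the methods of [8, 13, 21], and the two-part form of Theorem 4 follows Coester and Lee [13]. The new step is that, when only totals matter, the degree of the tree is governed by the number of possible totals rather than the number of states.

## 2 The Plan Tracking Problem

In this section, we formulate a problem that contains the ODMP with recourse, and we construct the family of plans that the algorithm uses. The online analysis follows in Section 3.

### 2.1 Basic Assumptions and Canonical Assignments

There are $n$ *slots*, with positive integer weights $w_s$. Write $w(S)=\sum_{s\in S}w_s$, $W=w([n])$ and $\bar S=[n]\setminus S$.

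At time $t$, slot $s$ has a finite nonempty set $X_s^t$ of options. Each option $x_s$ has an impact vector $a(x_s)$. A *plan* is an element of $X^t=\prod_sX_s^t$. The *total* $a(x)$ of a plan, or of an assignment to some of the slots, is the sum of its impacts. Define

$$
D_S(x,x')=\sum_{s\in S}w_s\,\mathbf 1[x_s\ne x'_s],\qquad D=D_{[n]}.
$$

At time $t$, the decision maker sees $X^t$ and a penalty function $c_t$ from totals to $[0,\infty]$, and chooses $x^t\in X^t$. For a sequence of plans, put

$$
\mathrm{Pen}(x)=\sum_{t=1}^Tc_t(a(x^t)),\qquad \mathrm{Move}(x)=\sum_{t=2}^TD(x^{t-1},x^t).
$$

We make two assumptions.

**B1.** The sequence $(X^t,c_t)_{t=1}^T$ is fixed in advance. For each $t$, some plan in $X^t$ has finite penalty.

**B2.** For all $t$ and $S\subseteq[n]$, the assignments in $\prod_{s\in S}X_s^t$ have at most $N$ distinct totals, where $N\ge2$. The values $n,w,T,N$ are known.

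Write $b=\log_2N$. Given a benchmark sequence $\bar x=(\bar x^t)_{t=1}^T$ with $\bar x^t\in X^t$, let

$$
B_t=\{s:\ \bar x_s^t\ne\bar x_s^{t-1}\ \text{ or }\ X_s^t\ne X_s^{t-1}\},\qquad L(\bar x)=W+\sum_{t=2}^Tw(B_t).
$$

Thus $L(\bar x)$ charges for the first plan, for revisions, and for changes in the option sets.

Fix a time $t$ and a reference plan $z$, which may come from an earlier time. Order each $X_s^t$ arbitrarily. Compare assignments to $S$ first by $D_S(\cdot,z)$, and break ties lexicographically. An assignment is *canonical* if it comes first among the assignments to $S$ with its total. Let $\mathcal C(S)$ be the set of canonical assignments to $S$. By B2, $|\mathcal C(S)|\le N$.

Two assignments to $S$ are *$s$-neighbors* if they differ at slot $s$ and nowhere else.

**Lemma 1.** *Suppose assumption B2 holds.*

1. *If $x\in\mathcal C(S')$ and $S\subseteq S'$, then $x_S\in\mathcal C(S)$.*
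2. *The members of $\mathcal C(S)$ can be listed so that each has a later $s$-neighbor for at most $b$ slots $s$.*

*Proof.* Suppose that an assignment to $S$ precedes $x_S$ and has the same total. Substituting it into $x$ preserves the total of $x$. The substitution either reduces $D_{S'}(x,z)$, or keeps it and gives a lexicographically smaller assignment. Both contradict $x\in\mathcal C(S')$.

For the second part, we claim that every nonempty set $\mathcal D$ of assignments has a member with neighbors in $\mathcal D$ for at most $\log_2|\mathcal D|$ slots. This is clear when $|\mathcal D|=1$. Otherwise, choose a slot $s$ on which the members do not all agree, and partition $\mathcal D$ by the option at $s$. The smallest nonempty class has at most $|\mathcal D|/2$ members. By induction, one of them has neighbors within the class for at most $\log_2|\mathcal D|-1$ slots. Any neighbor outside the class is an $s$-neighbor, which proves the claim.

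Repeatedly remove such a member from $\mathcal C(S)$, and list the members in order of removal. ∎

### 2.2 Learning a Canonical Assignment

During a short period, the benchmark changes only a light set $U$ of slots. On $\bar U$, we may replace it by a canonical assignment without changing its totals. However, there are too many possible sets $U$ to enumerate. We show that one short list of plans serves all of them.

**Definition 1.** For an integer $k\ge0$, a list of plans in $X^t$ is a *$k$-cover* for $(t,z)$ if, for every $U$ with $w(U)\le k$ and every $x\in\mathcal C(\bar U)$, it contains a plan $h$ with $D_{\bar U}(h,x)\le2k$.

**Lemma 2.** *Suppose assumption B2 holds, and let $\delta\in(0,1)$. For all $t,z,k$, there is a random list of*

$$
M_0=N\left\lceil 2e^{b}\big(n+b+\ln(1/\delta)\big)\right\rceil
$$

*plans that is a $k$-cover with probability at least $1-\delta$.*

*Proof.* Shorter lists can be padded by repetition. For $k=0$, take $\mathcal C([n])$. Now let $k\ge1$, and fix a listing of each $\mathcal C(S)$ as in Lemma 1.

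Given $S$ and $g\in\mathcal C(S)$, extend $g$ to a plan $h(S,g)$ as follows. For $s\notin S$, use the option at $s$ of the last member of $\mathcal C(S\cup\{s\})$ that agrees with $g$ on $S$. If there is no such member, use any option.

Put $\theta=b/k$. Draw $S$ by including each slot independently with probability $p_s=1-e^{-\theta w_s}$. Fix $U$ with $w(U)\le k$ and $x\in\mathcal C(\bar U)$. The event $S\subseteq\bar U$ has probability $e^{-\theta w(U)}\ge e^{-b}$. Condition on this event. The slots of $\bar U$ are still sampled independently, and $x_S\in\mathcal C(S)$ by Lemma 1.

For $S'\subseteq\bar U$, let $A(S')$ be the set of slots $s\in S'$ for which $x_{S'}$ has a later $s$-neighbor in $\mathcal C(S')$. Then $|A(S')|\le b$. If $h(S,x_S)$ disagrees with $x$ at $s\in\bar U$, then $s\notin S$ and $s\in A(S\cup\{s\})$. The latter event does not depend on whether $s$ was sampled. Hence

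$$
\begin{aligned}
\mathbb E\,D_{\bar U}\big(h(S,x_S),x\big)
&\le\sum_{s\in\bar U}w_s(1-p_s)\,\mathbb P\big(s\in A(S\cup\{s\})\big)\\
&=\sum_{s\in\bar U}\frac{w_s(1-p_s)}{p_s}\,\mathbb P\big(s\in A(S)\big)
\le\frac{\mathbb E|A(S)|}{\theta}\le k.
\end{aligned}
$$

The second inequality uses $p_s/(1-p_s)=e^{\theta w_s}-1\ge\theta w_s$.

By Markov's inequality, with unconditional probability at least $e^{-b}/2$, one of the at most $N$ plans $h(S,g)$ with $g\in\mathcal C(S)$ is within $2k$ of $x$ on $\bar U$.

Collect these plans for $M_0/N$ independent samples $S$. A given pair $(U,x)$ is missed with probability at most $\delta e^{-(n+b)}$. There are at most $2^{n+b}$ pairs, so a union bound completes the proof. ∎

Except in Section 3.3, we take $\delta=1/2$ and use a true $k$-cover of size $M_0$, found by exhaustive search. Note that $\ln M_0=O(\log(nN))$, independently of $k$.

### 2.3 A Tree of Candidate Plans

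Fix an integer $\beta\ge2$, and set

$$
J=\lceil\log_\beta(W+1)\rceil,\qquad k_j=\beta^j-1,\qquad M=TM_0.
$$

Then $k_0=0$, $k_J\ge W$ and $\beta^{J-1}\le W$. Take the complete $M$-ary tree with its root $o$ at level $J$ and its leaves at level $0$. Index the children of each node by $(t,i)\in[T]\times[M_0]$.

The shape of the tree is known in advance. As the input arrives, some nodes $u$ receive a plan $h_u$, called the *hub* of $u$. A hub never changes afterwards.

At time $1$, the root receives any plan in $X^1$. At each time $t$, we then process the levels from the top down. For each node $u$ at level $j+1$ that has a hub, we take a $k_j$-cover for $(t,h_u)$. Its $i$-th plan $h$ becomes the hub of the child $(t,i)$ of $u$, provided that

$$
D(h,h_u)\le5\beta^{j+1}.\tag{3}
$$

Suppose that two leaves $v,v'$ have hubs and that their lowest common ancestor is at level $j$. The triangle inequality gives

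$$
D(h_v,h_{v'})\le10(\beta+\dots+\beta^j)\le20\beta^j.\tag{4}
$$

### 2.4 Deterministic Bounds on the Benchmark Side

We next show that the leaves reproduce the totals of any benchmark, with few changes at high levels of the tree.

**Theorem 3.** *Suppose assumption B2 holds, and let $\bar x$ be any benchmark sequence. There are leaves $v^1,\dots,v^T$ such that:*

1. *By time $t$, the leaf $v^t$ has a hub $h_{v^t}\in X^t$, and $a(h_{v^t})=a(\bar x^t)$.*
2. *For each $j<J$, the horizon splits into at most $L(\bar x)/\beta^j$ intervals, on each of which the level-$j$ ancestor of $v^t$ is constant.*

*Proof.* Let $\Lambda_t=\sum_{\tau=2}^tw(B_\tau)$. For $j<J$, a *$j$-window* is a maximal interval of times on which $\lfloor\Lambda_t/\beta^j\rfloor$ is constant. The only $J$-window is $[T]$. Each $j$-window lies in a $(j+1)$-window. For $j<J$, the number of $j$-windows is at most $\Lambda_T/\beta^j+1\le L(\bar x)/\beta^j$, because $\beta^j\le W$.

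By downward induction on $j$, we assign to each $j$-window $I$ a node $v_I$ at level $j$ that has a hub by time $\min I$. We also construct plans $x^{t,j}\in X^t$ for $t\in I$, satisfying:

(a) $a(x^{t,j})=a(\bar x^t)$.

(b) If $t-1,t\in I$, then $x^{t-1,j}$ and $x^{t,j}$ agree outside $B_t$.

(c) $D(x^{t,j},h_{v_I})\le3k_j$.

For $j=J$, take the root and $x^{t,J}=\bar x^t$. Property (c) holds since $k_J\ge W$.

Now let $I$ be a $j$-window inside the $(j+1)$-window $I'$. Put

$$
t_0=\min I,\qquad z=h_{v_{I'}},\qquad U=\bigcup_{t\in I,\ t>t_0}B_t.
$$

Since the weights are integers, $w(U)\le\Lambda_{\max I}-\Lambda_{t_0}\le k_j$. For $s\notin U$, both the set $X_s^t$ and the option $x_s^{t,j+1}$ are constant over $t\in I$.

Let $g$ be the canonical assignment to $\bar U$, with respect to $(t_0,z)$, that has the same total as $x^{t_0,j+1}_{\bar U}$. For $t\in I$, define $x^{t,j}$ to equal $g$ on $\bar U$ and $x^{t,j+1}$ on $U$. These plans belong to $X^t$ and satisfy (a) and (b).

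The $k_j$-cover for $(t_0,z)$ contains a plan $h$ with $D_{\bar U}(h,g)\le2k_j$. Therefore $D(h,x^{t,j})\le3k_j$ for all $t\in I$. Because $g$ is canonical, we also have

$$
D(x^{t_0,j},z)\le D(x^{t_0,j+1},z)\le3k_{j+1}.
$$

It follows that $D(h,z)\le3k_j+3k_{j+1}\le5\beta^{j+1}$. Thus $h$ passes test (3) and becomes the hub of a child of $v_{I'}$ at time $t_0$. Take this child as $v_I$. Then (c) holds, and the induction is complete.

Finally, let $v^t$ be the leaf of the $0$-window containing $t$. Since $k_0=0$, (c) gives $h_{v^t}=x^{t,0}$, which proves the first statement. The level-$j$ ancestor of $v^t$ is the node of the $j$-window containing $t$, which proves the second. ∎

## 3 Online Analysis for Algorithm 1

It remains to follow the unknown leaves of Theorem 3. A leaf is *usable* at time $t$ if it has a hub, this hub belongs to $X^t$, and its penalty under $c_t$ is finite. For a parameter $\lambda>0$, set

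$$
H=2+\ln(MT),\qquad\eta=\beta JH/\lambda,\qquad\eta_j=\eta\beta^{-j}.
$$

---

**Algorithm 1** A Hub-Based Algorithm for Plan Tracking

1. For each internal node $u$, let $q^0(\cdot|u)$ be uniform on its children. Draw a pointer from this distribution, independently across nodes.
2. **For** $t=1,\dots,T$, do steps 3–7.
3. Observe $X^t$ and $c_t$. Assign the new hubs as in Section 2.3.
4. For each usable leaf $v$, set $\ell^t(v)=c_t(a(h_v))$. For each other leaf, set $\ell^t(v)=\min_{x\in X^t}c_t(a(x))+W/\eta$.
5. For $j=1,\dots,J$ and each node $u$ at level $j$, with $v$ ranging over its children, set
$$
\begin{aligned}
\tilde q^t(v|u)&=(1-1/T)\,q^{t-1}(v|u)+1/(MT),\\
\ell^t(u)&=-\eta_j^{-1}\ln\textstyle\sum_v\tilde q^t(v|u)\,e^{-\eta_j\ell^t(v)},\\
q^t(v|u)&=\tilde q^t(v|u)\,e^{\eta_j(\ell^t(u)-\ell^t(v))}.
\end{aligned}
$$
6. Independently at each internal node $u$, update the pointer by a maximal coupling of $q^{t-1}(\cdot|u)$ and $q^t(\cdot|u)$.
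7. Follow the pointers from the root to a leaf $V^t$. If it is usable, choose $\hat x^t=h_{V^t}$. Otherwise choose a plan $\hat x^t\in X^t$ of minimum penalty.

---

Under a maximal coupling, the pointer changes with probability equal to the total variation distance between the two distributions.

### 3.1 Under Adversarial Input

**Theorem 4.** *Suppose assumptions B1 and B2 hold. Algorithm 1 always chooses plans of finite penalty. For every benchmark sequence $\bar x$, it achieves*

$$
\mathbb E[\mathrm{Pen}(\hat x)]\le\mathrm{Pen}(\bar x)+\lambda L(\bar x),\qquad
\mathbb E[\mathrm{Move}(\hat x)]\le\rho\Big(L(\bar x)+\frac{\mathrm{Pen}(\bar x)}{\lambda}\Big),
$$

*where $\rho=42\beta J^2H$. For $\beta=2$, we have $\rho=O(\log(nTN)\log^2(2W))$.*

*Proof.* The first assertion follows from step 7. Assume that $\mathrm{Pen}(\bar x)<\infty$, and write $L=L(\bar x)$. All the quantities $q^t$ and $\ell^t$ are determined by the input, and all losses are finite and nonnegative.

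We first bound the loss at the root. Take one of the intervals $I$ given by Theorem 3 at level $j$. Let $v$ be the corresponding node and $u$ its parent. At the first time in $I$, we have $\ln\tilde q^t(v|u)\ge-\ln(MT)$. Each later mixing step lowers the logarithm by at most $-\ln(1-1/T)\le2/T$. Each exponential update adds exactly $\eta_{j+1}(\ell^t(u)-\ell^t(v))$ to it. Since probabilities are at most one,

$$
\sum_{t\in I}\big(\ell^t(u)-\ell^t(v)\big)\le H\beta^{j+1}/\eta.
$$

Sum this over the at most $L/\beta^j$ intervals and over $j=0,\dots,J-1$. For each $t$, the left-hand side telescopes from the root to $v^t$. This leaf is usable and has loss $c_t(a(\bar x^t))$. Therefore

$$
\mathcal L:=\sum_{t=1}^T\ell^t(o)\le\mathrm{Pen}(\bar x)+\beta JHL/\eta=\mathrm{Pen}(\bar x)+\lambda L.\tag{5}
$$

We next bound the penalty. For a node $u$ at level $j\ge1$, nonnegativity of relative entropy gives

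$$
0\le\sum_vq^t(v|u)\ln\frac{q^t(v|u)}{\tilde q^t(v|u)}=\eta_j\Big(\ell^t(u)-\sum_vq^t(v|u)\,\ell^t(v)\Big).
$$

Let $P^t(u)$ be the probability that the path to $V^t$ contains $u$. It is the product of the values $q^t$ along the path to $u$. Applying the last inequality from the root downward yields

$$
\sum_{u\text{ at level }j}P^t(u)\,\ell^t(u)\le\ell^t(o),\qquad j=0,\dots,J.\tag{6}
$$

The penalty of $\hat x^t$ is at most $\ell^t(V^t)$. Hence (6) with $j=0$, together with (5), proves the penalty bound. Every unusable leaf has loss at least $W/\eta$, so (6) also gives

$$
\mathbb P(V^t\text{ is not usable at time }t)\le\eta\,\ell^t(o)/W.\tag{7}
$$

Finally, we bound the movement. Since $\ell^t(v)\ge0$,

$$
q^t(v|u)-\tilde q^t(v|u)\le q^t(v|u)\big(1-e^{-\eta_j\ell^t(u)}\big)\le q^t(v|u)\,\eta_j\ell^t(u).
$$

Thus the pointer of $u$ changes at time $t$ with probability at most $1/T+\eta_j\ell^t(u)$.

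If $V^{t-1}\ne V^t$, then their lowest common ancestor lies on the path to $V^t$, and its pointer has changed. For a fixed node $u$ these two events are independent, because the first depends only on the pointers of proper ancestors of $u$. By (4) and (6), the steps at which both leaves are usable at their respective times contribute at most

$$
\sum_{t=2}^T\sum_{j=1}^J\ \sum_{u\text{ at level }j}20\beta^jP^t(u)\Big(\frac1T+\eta_j\ell^t(u)\Big)\le40\beta^J+20\eta J\mathcal L
$$

to the expected movement. Any other step moves by at most $W$, so by (7) these steps contribute at most $2\eta\mathcal L$.

Using $\beta^J\le\beta W\le\beta L$ and (5), we obtain

$$
\mathbb E[\mathrm{Move}(\hat x)]\le40\beta L+22\beta J^2H\big(L+\mathrm{Pen}(\bar x)/\lambda\big).
$$

The conclusion follows because $H\ge2$. ∎

### 3.2 Consequences for the ODMP and for Convex Body Chasing

**Corollary 5.** *Consider an ODMP with arbitrary attainable targets $G_t$, where the input is fixed in advance. Suppose that all entries of $(r,y)$ lie in $[-\Delta,\Delta]$ for a known $\Delta\ge1$, and that $T$ is known.*

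1. *If these entries are integers, there is a randomized online algorithm that always meets every target and has*
$$\mathbb E[\mathrm{Recourse}]\le O\big(m\log(T\Delta)\log^2T\big)\,(\mathrm{Rec}^*+T).$$
2. *For real entries and $\epsilon\in(0,1]$, there is a randomized online algorithm whose total is always within Euclidean distance $\epsilon$ of $G_t$, and which has*
$$\mathbb E[\mathrm{Recourse}]\le O\big(m\log(T\Delta/\epsilon)\log^2T\big)\,(\mathrm{Rec}^*+T).$$

*Proof.* Use $n=T$ slots of weight one. Before time $s$, slot $s$ has a single dummy option with zero impact. From time $s$ on, it has one representative decision for each vector $(r,y)$ attained in $\Omega^s$, and this vector is the impact of the option. Assumption B2 holds with $N=(2T\lceil\Delta\rceil+1)^{m+1}$.

Let $c_t$ be $0$ on $G_t$ and $\infty$ elsewhere. Replace the decisions of an optimal clairvoyant by their representatives. This creates no new revisions, so it gives a benchmark with zero penalty and $L\le\mathrm{Rec}^*+2T$. Theorem 4 with $\beta=2$ and $\lambda=1$ proves the first part.

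For the second part, round the entries of each $(r,y)$ toward zero to multiples of $\epsilon/(2T\sqrt{m+1})$. Keep one representative decision for each rounded vector. The true and rounded totals of any plan differ by at most $\epsilon/2$. Apply the first part to the rescaled rounded data, requiring the rounded total to be within $\epsilon/2$ of $G_t$. The clairvoyant satisfies this requirement, and every plan that satisfies it has true total within $\epsilon$ of $G_t$. ∎

For the targets (2), the second part ensures

$$
\mathrm{Reward}_t\ge z_t^*-\alpha_t-\epsilon,\qquad\mathrm{GoalVio}_t\le\gamma_t+\epsilon\qquad\text{for all }t.
$$

These inequalities hold deterministically, and only the number of revisions is bounded in expectation. With integer data, feasible prefix problems and zero tolerances, the algorithm maintains an exact optimal solution of (1) at every time step.

When the decisions are fractional and the targets are convex, randomization can be removed.

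**Corollary 6.** *Let $A\in[-1,1]^{m\times n}$, $T$ and $\epsilon\in(0,1]$ be given. Suppose that closed convex sets $C_1,\dots,C_T\subseteq\mathbb R^m$ arrive online, each meeting $A[0,1]^n$. Let $\mathrm{OPT}$ be the minimum of $\sum_{t\ge2}\|\xi^t-\xi^{t-1}\|_1$ over $\xi^t\in[0,1]^n$ with $A\xi^t\in C_t$. A deterministic online algorithm finds points $\hat\xi^t\in[0,1]^n$ with $\mathrm{dist}_\infty(A\hat\xi^t,C_t)\le\epsilon$ and*

$$
\sum_{t=2}^T\|\hat\xi^t-\hat\xi^{t-1}\|_1\le O\big(m\log^3(nT/\epsilon)\big)\,(\mathrm{OPT}+n).
$$

*Proof.* Let $K=\lceil4nT/\epsilon\rceil$. Round the entries of $A$ toward zero to multiples of $1/K$, obtaining $A'$. Represent coordinate $i$ by $K$ on/off slots of weight one. The impact of "on" is the $i$-th column of $A'/K$, and the impact of "off" is zero. Then B2 holds with $N=(2nK^2+1)^m$. Give penalty $0$ to totals within $\ell_\infty$-distance $\epsilon/2$ of $C_t$, and $\infty$ to all others.

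For an optimal sequence $\xi^t$, turn on the first $\lfloor K\xi_i^t\rfloor$ slots of coordinate $i$. The total differs from $A\xi^t$ by at most $2n/K\le\epsilon/2$ in each entry. This benchmark has zero penalty, and

$$
L\le nK+K\cdot\mathrm{OPT}+nT\le K(\mathrm{OPT}+2n).
$$

Let $\hat\xi_i^t$ be the expected fraction of the slots of coordinate $i$ that Algorithm 1 turns on. This is a deterministic function of $C_1,\dots,C_t$. By convexity, $A'\hat\xi^t$ is within $\epsilon/2$ of $C_t$, so $A\hat\xi^t$ is within $\epsilon$. The movement of $\hat\xi$ is at most $\mathbb E[\mathrm{Move}(\hat x)]/K$, and Theorem 4 gives the bound. ∎

### 3.3 Running Time

The exhaustive search for covers can be avoided. Below, arithmetic operations, exponentials, logarithms, random draws and membership tests for $G_t$ have unit cost.

**Corollary 7.** *In the first part of Corollary 5, suppose that each $\Omega^t$ is given as a list with one decision for each attainable $(r,y)$. Let $\beta\ge2$ be an integer and $J=\lceil\log_\beta(T+1)\rceil$. All targets can be met in time $(T\Delta)^{O(mJ)}$, with*

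$$
\mathbb E[\mathrm{Recourse}]\le O\big(\beta J^2m\log(T\Delta)\big)(\mathrm{Rec}^*+T).
$$

*Proof.* By Lemma 1, every member of $\mathcal C(S\cup\{s\})$ extends a member of $\mathcal C(S)$. Hence $\mathcal C(S)$ can be computed one slot at a time, keeping the first extension for each total. Its listing, the random list of Lemma 2 and a plan that meets the target can all be found in time polynomial in $T$, $N$ and $\ln(1/\delta)$.

Use independent random lists with $\delta=1/(JT^2)$, without checking that they are covers. The tree has $O(M^J)$ nodes, which gives the running time. Step 7 meets the targets whatever the lists are, and (4) still holds because of test (3).

For the fixed benchmark, the proof of Theorem 3 uses at most $JT$ lists. The identity of each depends only on the input and on the lists at higher levels. Thus all of them are covers with probability at least $1-1/T$. Conditional on such lists, the proof of Theorem 4 applies. Otherwise Recourse is at most $T^2$, which adds at most $T$ to its expectation. ∎

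For fixed $m$ and $\Delta$ polynomial in $T$, the choice $\beta=2$ gives quasi-polynomial time. For fixed $\nu\in(0,1)$, the choice $\beta=\lceil T^\nu\rceil$ gives polynomial time and a factor of $O(T^\nu\log T)$.

## 4 Lower Bounds

### 4.1 A Fixed Convex Goal Set

We show that the factor $m$, one logarithm and the additive term $T$ in Corollary 5 are needed. Our instances satisfy the assumptions of [12]. The goal set is a closed convex cone and the data are bounded. Every local set also contains a decision whose impact is a constant distance inside the cone and whose reward is within a constant of the best.

**Theorem 8.** *Let $T$ be sufficiently large and $3\le m\le T^{1/4}$. There is a finite family of ODMP instances, with a common closed convex cone $\Psi$ and with $\Delta=4$, such that:*

1. *On each instance, a clairvoyant maintains a feasible and optimal solution of (1) at all times without any revision.*
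2. *Consider any randomized online algorithm that always keeps $z_t^*-\mathrm{Reward}_t\le\sqrt{mT}$ and $\mathrm{GoalVio}_t\le\sqrt{mT}$ on this family. On some instance, it has $\mathbb E[\mathrm{Recourse}]=\Omega(mT\log T)$.*

*Proof.* Set $E=\sqrt{mT}$ and

$$
g=\lfloor m/3\rfloor,\quad n=\lfloor T/2\rfloor,\quad K=\lfloor\tfrac1{32}\log_{20}T\rfloor,\quad\sigma=\lfloor n/(gK)\rfloor,\quad\kappa_j=20^{-j}.
$$

For large $T$, we have $\sigma\ge T^{3/4}/K$, $\kappa_K^2\ge T^{-1/16}$ and $E\le T^{5/8}$. Consequently,

$$
10E\le\sigma\kappa_K^2.\tag{8}
$$

Group $3g$ of the coordinates into triples $(c,u)\in\mathbb R\times\mathbb R^2$. The cone $\Psi$ requires $\|u\|_2\le c$ in each triple. Any remaining coordinates are unconstrained and receive no impact.

For $i\in[g]$ and $j\in[K]$, draw independent uniform signs $\zeta_{ij}$. Put $\phi_{i0}=0$, $f_{i0}=0$, and

$$
\phi_{ij}=\phi_{i,j-1}+\zeta_{ij}\kappa_{j-1}/2,\qquad
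e_{ij}=(\cos\phi_{ij},\sin\phi_{ij}),\qquad
f_{ij}=(\kappa_j^2,-2e_{ij}).
$$

Every local set contains an *escape* decision, with reward $-1$ and impact $(1,0,0)$ in each triple. This is the strictly feasible decision required in [12]. All other decisions are called *regular* and have reward zero. They are defined as follows.

- In each of the first $n$ steps, a regular decision is a choice of unit vectors $u_1,\dots,u_g\in\mathbb R^2$. Its impact in triple $i$ is $(\sigma/n)(1,u_i)$.
- Next come $gK$ stages $(i,j)$ in lexicographic order, each with $\sigma$ steps. Each such step has one regular decision, with impact $f_{ij}-f_{i,j-1}$ in triple $i$ and zero elsewhere.
- Each remaining step has one regular decision, with zero impact.

Suppose that all decisions are regular, and let $\bar u_i$ be the average of the $n$ vectors chosen for triple $i$. At the end of stage $(i,j)$, the total in that triple is

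$$
\sigma\big(1+\kappa_j^2,\ \bar u_i-2e_{ij}\big).\tag{9}
$$

The clairvoyant always chooses $u_i=e_{iK}$. This is feasible during the first $n$ steps. Since $|\phi_{iK}-\phi_{ij}|\le\kappa_j$,

$$
\|e_{iK}-2e_{ij}\|_2^2=1+2\|e_{iK}-e_{ij}\|_2^2\le(1+\kappa_j^2)^2.
$$

The solution is therefore feasible at the end of every stage, and by convexity during the stages. Its reward is zero, which is optimal. This proves the first part.

Now consider the online algorithm at the end of stage $(i,j)$. Since $z_t^*=0$, it uses at most $E$ escapes. For the analysis, replace each escape by a fixed regular decision of the same local set. Each replacement changes triple $i$ by at most $6$ in norm. Hence the vector (9) is within $7E$ of the cone $\{\|u\|_2\le c\}$. The function $\|u\|_2-c$ is $\sqrt2$-Lipschitz, so (8) gives

$$
\|\bar u_i-2e_{ij}\|_2\le1+\kappa_j^2+10E/\sigma\le1+2\kappa_j^2.
$$

Taking the inner product of $2e_{ij}-\bar u_i$ with $e_{ij}$, we get $e_{ij}^\top\bar u_i\ge1-2\kappa_j^2$. The average of $\|u_i-e_{ij}\|_2^2$ over the first $n$ decisions is thus at most $4\kappa_j^2$. So at least $15n/16$ of these vectors lie within $8\kappa_j$ of $e_{ij}$.

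Condition on everything before the stage. The two equally likely values of $e_{ij}$ are at distance $2\sin(\kappa_{j-1}/2)\ge18\kappa_j$. The balls of radius $8\kappa_j$ around them are therefore disjoint. Using the same fixed replacements for escapes, at most $n/2$ of the vectors lie in the correct ball before the stage, in expectation.

Each stage thus causes at least $7n/16$ revisions in expectation. The total is at least $7gKn/16=\Omega(mT\log T)$. Averaging over the signs gives a fixed instance with this bound. ∎

### 4.2 Randomization and Precision

For general targets, randomization and a dependence on $\Delta$ are also necessary.

**Example 2.** Let $m=2$ and $n=\lfloor T/2\rfloor$, and let all rewards be zero. Each of the first $n$ local sets offers the impacts $(i,i^2)$ for $i\in[Q]$. Later sets offer only zero. The targets impose nothing before time $n$. At time $n$, the total impact must lie in $\{n(i,i^2):i\in[Q]\}$. By the equality case of the Cauchy–Schwarz inequality, all $n$ decisions must then use the same $i$. Later targets delete some of these points, but never all, so $\mathrm{Rec}^*=0$.

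First take $Q=n$. In each of the next $n-1$ steps, delete the point held by a given deterministic algorithm. This forces $n(n-1)$ revisions, although $\Delta=n^2$. The same strategy works for an adversary who observes the decisions of a randomized algorithm.

Next take $Q=2^K$ with $K\le n$. In each of the next $K$ steps, delete a uniformly random half of the remaining points. Every randomized algorithm then makes at least $nK/2=\Omega(T\log\Delta)$ revisions in expectation, where $\Delta=4^K$.

## 5 Conclusions

For bounded data, polynomial precision and an oblivious adversary, an online algorithm can match the clairvoyant trade-off between regret, violation and recourse in the ODMP. The price is a factor $O(m\log^3T)$ in the total number of decisions and revisions. For $3\le m\le T^{1/4}$, this factor cannot be smaller than $\Omega(m\log T)$. Up to logarithms, it depends only on the number of goal constraints, and not on the size or shape of the local sets.

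Two questions remain open. The first is to close the gap of $\log^2T$. The second is to obtain a comparable guarantee in polynomial time. For convex goal sets, it would be especially useful to do so with only the local optimization oracle of [12], at the cost of a small additive error.
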